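\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\soft}{\mathrm{soft}}

\begin{document}

\title{Sparse Precision Matrices with Diverging Condition Number:\\ Optimal Rates of Convergence and the Limits of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax rate for estimating a Gaussian precision matrix with columns in an $\ell_q$ ball is known when the condition number $\kappa$ is bounded. This paper allows $\kappa$ to be arbitrary. The known rate is shown to persist under all matrix $\ell_w$ norms up to an explicit threshold, which permits $\kappa$ to grow polynomially with the sample size. For $0<q<1$ a new and slower rate takes over beyond the threshold. In sufficiently high dimension it is determined up to constants under the matrix $\ell_1$ and $\ell_\infty$ norms, and up to a logarithmic factor under the other $\ell_w$ norms.

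Ill conditioning also makes adaptation to unknown sparsity impossible. We find the exact order of the loss under the matrix $\ell_1$ norm and construct a data driven estimator that incurs no more. The upper bounds rest on a bias correction whose remainder is controlled in Euclidean norm for every positive definite precision matrix.
\end{abstract}

\section{Introduction}

The precision matrix of a Gaussian vector encodes the regression of each coordinate on the others, and hence the conditional independence graph. When the dimension exceeds the sample size, it is usually estimated under a sparsity assumption. Methods include neighborhood regression (Meinshausen and B\"uhlmann, 2006; Yuan, 2010; Sun and Zhang, 2013), penalized likelihood (Yuan and Lin, 2007) and constrained $\ell_1$ minimization (Cai, Liu and Luo, 2011). Cai, Liu and Zhou (2016) found the minimax rate over $\ell_q$ balls under matrix operator norms and attained it adaptively.

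That theory treats the condition number as a constant. The assumption excludes strongly correlated variables and variables on very different scales. Our aim is to find out how far it can be relaxed and what happens beyond that point.

Let $X_1,\dots,X_n$ be i.i.d.\ $N_p(0,\Sigma)$, with $\Sigma=(\sigma_{ij})$ and $\Omega=\Sigma^{-1}=(\omega_{ij})$. An unknown mean can be removed by an orthogonal transformation at the cost of one observation. Write $\|A\|_w=\sup_{|x|_w\le1}|Ax|_w$. For $0\le q<1$, with the convention $0^0=0$, define
\[
\G_q(c,M,\kappa)=\Big\{\Omega\succ0:\ \max_j\sum_i|\omega_{ij}|^q\le c,\quad \|\Omega\|_1\le M,\quad \frac{\lambda_{\max}(\Omega)}{\lambda_{\min}(\Omega)}\le\kappa\Big\}
\]
and $\mathcal R_w=\inf_{\hat\Omega}\sup_{\G_q(c,M,\kappa)}\E\|\hat\Omega-\Omega\|_w^2$. All of $c,M,\kappa$ may depend on $n$ and $p$. We assume throughout that
\begin{equation}\label{standing}
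\kappa\ge2,\qquad c\ge2M^q,\qquad \log p\le n\le p .
\end{equation}
The rates are expressed through
\begin{equation}\label{params}
\lambda=\sqrt{\frac{\log p}{n}},\quad s=\frac{c}{M^q},\quad r=s\lambda^{1-q},\quad \theta=\kappa^qs\lambda^{2-q},\quad \psi(x)=r(1+x)^{\frac{1-q}{2-q}} .
\end{equation}
The main theorem of Cai, Liu and Zhou (Theorem 6 of the arXiv version) states that $\mathcal R_w\asymp M^2r^2$ for all $1\le w\le\infty$. It assumes that $\kappa$ is fixed, $r=o(1/\log p)$, $\log p=O(n^{1/3})$, and $p\gtrsim n^\beta$ for some $\beta>1$. Our main result removes the first three assumptions.

\begin{theorem}\label{main}
Fix $0\le q<1$ and $\beta>1$. Let $p\ge n^\beta$ and $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\theta=O(1)$, then $\mathcal R_w\asymp M^2\min\{1,r^2\}$ for all $1\le w\le\infty$.
\item[(ii)] If $r\to0$ and $w\in\{1,\infty\}$, then $\mathcal R_w\asymp M^2r^2$ if and only if $\theta=O(1)$.
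\item[(iii)] If $\beta>2$, then for arbitrary $\kappa$ and $w\in\{1,\infty\}$,
\begin{equation}\label{rate}
\mathcal R_w\asymp\min\bigg\{M^2,\ M^{2-2q}c^2\Big(\frac{\log p}{n}\Big)^{1-q}\Big[1+c\Big(\frac{\kappa}{M}\Big)^q\Big(\frac{\log p}{n}\Big)^{1-\frac q2}\Big]^{\frac{2-2q}{2-q}}\bigg\},
\end{equation}
that is, $\mathcal R_w\asymp M^2\min\{1,\psi(\theta)^2\}$. For $1<w<\infty$,
\[
M^2\min\big\{1,\psi\big(\theta/(\log p)^{1-q}\big)^2\big\}\lesssim\mathcal R_w\lesssim M^2\min\{1,\psi(\theta)^2\}.
\]
\end{enumerate}
\end{theorem}

Note that $\theta=\kappa^qr\lambda$. Thus for $q>0$ and $r\le1$, part (i) always covers $\kappa\le(n/\log p)^{1/(2q)}$. As an example, let $q=1/2$, $w=1$ and $\beta>2$, and keep $c$ and $M$ fixed. The risk has the familiar order $(\log p/n)^{1/2}$ until $\kappa$ reaches $(n/\log p)^{3/2}$. It then grows like $\kappa^{1/3}\log p/n$, and consistent estimation is possible exactly when $\kappa=o((n/\log p)^3)$.

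Our second result concerns adaptation. Suppose that $r\le1$ and $r\theta\le1$, and put
\begin{equation}\label{phi}
\phi=r+(r\theta)^{\alpha},\qquad \alpha=\min\{1,1/(2q)\}.
\end{equation}
Theorem \ref{adupper} gives an estimator that uses none of $q,c,M,\kappa$ and has error $O(M\phi)$. Theorem \ref{adlower} shows that, for $\beta>2$, every estimator which is rate optimal under exact sparsity has matrix $\ell_1$ error at least of order $M\phi$. Adaptation is therefore free if and only if $\theta=O(r^{\max\{2q-1,0\}})$. In the example above, such an estimator is already inconsistent at $\kappa\asymp(n/\log p)^2$.

Several earlier results are close to ours. Ren, Sun, Zhang and Zhou (2015) obtained optimal entrywise and operator norm rates without a constraint on $\|\Omega\|_1$, for spectra bounded away from zero and infinity. Sun and Zhang (2013) allow unequal variances, under an invertibility condition on the correlation matrix and with effective sparsity $O(1/\lambda)$. Wu, Wang and Liu (2021) give further upper bounds under weak sparsity. Misra, Vuffray and Lokhov (2020) and Kelner, Koehler, Meka and Moitra (2020) showed that an exactly sparse graph can be recovered without bounding the condition number. Theorem \ref{main} shows that approximate sparsity behaves differently. To our knowledge, the threshold on $\kappa$, the rate \eqref{rate} and the cost of adaptation \eqref{phi} are new.

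Section \ref{method} constructs the estimators, and Section \ref{upper} states their properties. Section \ref{lower} derives the lower bounds and Theorem \ref{main}. Section \ref{disc} discusses what remains open. The remaining proofs are in Section \ref{proofs}.

\section{Methodology}\label{method}

We write $L=\log p$, $|v|_0$ for the number of nonzero entries of $v$, and $\|\xi\|_n=|\xi|_2/\sqrt n$ for $\xi\in\R^n$. The unit balls of $\ell_2$ and $\ell_\infty$ are $\BB_2$ and $\BB_\infty$. For $x>0$, set
\[
\K(x)=\lambda\BB_\infty+x\BB_2,\qquad |v|_{(x)}=\inf\{t\ge0:v\in t\K(x)\}.
\]
Then $|\cdot|_{(x)}$ is a norm. Coordinatewise soft thresholding at level $u$ is denoted by $\soft_u$. Unless stated otherwise, constants depend at most on $q$ and $\beta$.

Let $X$ be the $n\times p$ data matrix and fix an index $j$. Let $y$ be the $j$th column of $X$ and $Z$ the matrix of the other columns. Then
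\begin{equation}\label{reg}
y=Zb^*+\varepsilon,\qquad b^*_i=-\omega_{ij}/\omega_{jj},\qquad \varepsilon\sim N(0,\sigma^2I_n),\qquad\sigma^2=1/\omega_{jj},
\end{equation}
and $\varepsilon$ is independent of $Z$. Write $(1,-b)$ for the vector with $1$ in position $j$ and $-b$ elsewhere. The $j$th column of $\Omega$ is $\omega_j=\sigma^{-2}(1,-b^*)$. Put $\bar k=\lfloor1/(200\lambda^2)\rfloor$.

\medskip\noindent\textbf{Step 1: A preliminary regression.} Let $\hat b$ minimize
\begin{equation}\label{pilot}
\|y-Zb\|_n^2\,(1+70\lambda^2|b|_0)\quad\text{subject to }|b|_0\le\bar k,
\end{equation}
and let $\hat\sigma=\|y-Z\hat b\|_n$.

\medskip\noindent\textbf{Step 2: Bias correction.} For a $(p-1)\times n$ matrix $W$ with rows $W_{i\cdot}$, define
\begin{equation}\label{T}
T(W)=\max\bigg\{\sqrt n\max_i|W_{i\cdot}|_2,\ \sup_{1\le|v|_0\le2\bar k}\frac{|v-WZv|_{(\lambda\sqrt{|v|_0})}}{\|Zv\|_n},\ \sup_{\xi\ne0}\frac{|W\xi|_{(1)}}{\|\xi\|_n}\bigg\}.
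\end{equation}
Almost surely $T$ is finite, convex and coercive. Let $\hat W$ be its minimizer of least Frobenius norm and $\hat T=T(\hat W)$. Both depend on $Z$ only. Set
\[
z_j=\hat\sigma^{-2}\big(1,\,-\hat b-\hat W(y-Z\hat b)\big),\qquad \hat a_j=\hat T/\hat\sigma+|(1,-\hat b)|_2/\hat\sigma^2 .
\]

\medskip\noindent\textbf{Step 3: Thresholding and symmetrization.} Let $C_0$ and $C_1$ be the absolute constants in Proposition \ref{key} below. We define two estimators.
\begin{itemize}
\item Put $\tau=C_1M\lambda(1+\theta)^{1/(2-q)}$ and form the matrix with columns $\soft_{2\tau}(z_j)$. Let $\hat\Omega^{\rm mm}$ be closest to it in $\|\cdot\|_1$ among symmetric matrices of spectral norm at most $M$.
\item Put $\tau_j=C_0\hat a_j\lambda$. Keep the $\lceil1/\lambda\rceil$ entries of $\soft_{2\tau_j}(z_j)$ of largest magnitude, set the rest to zero, and use the result as the $j$th column of a matrix. Let $\hat\Omega^{\rm ad}$ be a symmetric matrix closest to this one in $\|\cdot\|_1$.
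\end{itemize}
The estimator $\hat\Omega^{\rm ad}$ involves no unknown quantity.

\begin{remark}
Multiplicative penalties such as \eqref{pilot} were studied by Baraud, Giraud and Huet (2009). The one-step correction is that of Zhang and Zhang (2014) and van de Geer et al.\ (2014). Choosing it by a convex program in the design is due to Javanmard and Montanari (2014), and the symmetrization is from Yuan (2010). The new ingredient is the criterion \eqref{T}. It measures the input in the prediction norm, which requires no eigenvalue condition. It measures the output in a norm that constrains all coordinates jointly.
\end{remark}

\section{Properties of the Estimators and Minimax Upper Bounds}\label{upper}

For any $\Omega\succ0$, define
\[
a_j=\sqrt{\lambda_{\max}(\Omega)\,\omega_{jj}},\qquad m_j=\sum_{i=1}^p\min\Big\{1,\frac{|\omega_{ij}|}{\lambda}\sqrt{\frac{\sigma_{ii}}{\omega_{jj}}}\Big\},\qquad\rho_j=\min\{1,\lambda^2m_j\}.
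\]
The quantity $m_j$ is the capped $\ell_1$ sparsity used by Sun and Zhang (2013). It is at least one because $\sigma_{jj}\omega_{jj}\ge1$. The following result assumes nothing about $\Omega$.

\begin{proposition}\label{key}
There are absolute positive constants $\lambda_0,C_0,C_1,C$ with the following property. If $\lambda\le\lambda_0$ and $\Omega\succ0$, then with probability at least $1-Cp^{-3}$, for every $j$,
\begin{equation}\label{key1}
z_j-\omega_j\in C_1a_j\K(\rho_j).
\end{equation}
On the same event $\hat a_j\le Ca_j$, and there is a number $\zeta_j\in[0,2]$ such that
\begin{equation}\label{key2}
|\zeta_j-1|\le C(\lambda+\rho_j),\qquad z_j-\zeta_j\omega_j\in C_0\hat a_j\K(\rho_j).
\end{equation}
\end{proposition}

The upper bounds hold on a larger class, which allows weak $\ell_q$ sparsity and places no constraint on $\|\Omega\|_1$. Let $\G_q^*(c,M,\kappa)$ consist of all $\Omega\succ0$ such that
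\[
\#\{i:|\omega_{ij}|>u\}\le cu^{-q}\ \text{ for all $j$ and $u>0$},\qquad\lambda_{\max}(\Omega)\le M,\qquad\lambda_{\max}(\Omega)\max_i\sigma_{ii}\le\kappa .
\]
Clearly $\G_q(c,M,\kappa)\subset\G_q^*(c,M,\kappa)$.

\begin{theorem}\label{mmupper}
If $\lambda\le\lambda_0$, then for all $1\le w\le\infty$,
\[
\sup_{\G_q^*(c,M,\kappa)}\E\|\hat\Omega^{\rm mm}-\Omega\|_w^2\le CM^2\psi(\theta)^2 .
\]
\end{theorem}

\begin{theorem}\label{adupper}
If $\lambda\le\lambda_0$, $r\le1$ and $r\theta\le1$, then
\[
\inf_{\G_q^*(c,M,\kappa)}\PP\big(\|\hat\Omega^{\rm ad}-\Omega\|_w\le CM\phi\ \text{ for all }1\le w\le\infty\big)\ge1-Cp^{-3}.
\]
\end{theorem}

Two further quantities occur in both the upper and the lower bounds:
\begin{equation}\label{rho}
m=s\kappa^{q/2}\lambda^{-q},\qquad\rho=m\lambda^2,\qquad\text{so that}\qquad\rho^2=s\lambda^{2-q}\theta=r\theta\lambda .
\end{equation}

\begin{remark}
A tiny entry of $\Omega$ can matter in \eqref{reg} when it multiplies a variable of large variance. This is why the effective sparsity $m$ grows with $\kappa$ when $q>0$. The resulting bias has order $M\rho$. An entrywise bound on it would only give the error $Ms(\lambda+\rho)^{1-q}$, which exceeds $Mr$ as soon as $\theta\gg\lambda/r$. By \eqref{key1}, the bias beyond the noise level is $O(M\rho)$ in Euclidean norm over the whole column. This yields the sharp threshold $\theta\asymp1$.
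\end{remark}

\section{Minimax Lower Bounds}\label{lower}

We state the lower bounds in probability, which implies bounds on the risk.

\begin{theorem}\label{mmlower}
Fix $0\le q<1$ and $\beta>1$. There are $c_0>0$ and $n_0$ such that, for $n\ge n_0$,
\[
\inf_{\hat\Omega}\sup_{\G_q(c,M,\kappa)}\PP\big(\|\hat\Omega-\Omega\|_w\ge c_0M\min\{1,\Psi\}\big)\ge1/8
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $\Psi=r$, \ $1\le w\le\infty$, \ and $p\ge n^\beta$;
\item[(b)] $\Psi=\psi(\theta)$, \ $w\in\{1,\infty\}$, \ and $p\ge(n\min\{n,1+\theta^2\})^\beta$;
\item[(c)] $\Psi=\psi(\theta/L^{1-q})$, \ $1\le w\le\infty$, \ and $p\ge n^{2\beta}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{adlower}
Fix $0\le q<1$, $\beta>1$ and $A\ge1$. Let $n\ge n_0$, $p\ge n^{2\beta}$, $r\le1$ and $r\theta\le1$. Suppose that an estimator $\hat\Omega$ satisfies
\begin{equation}\label{hyp}
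\sup_{\G_0(k,M',\kappa)}\PP\big(\|\hat\Omega-\Omega\|_1>AM'k\lambda\big)\le1/2
\end{equation}
for all integers $2\le k\le1/\lambda$ and all $0<M'\le M$. Then, for some $c_A>0$ depending only on $q,\beta,A$,
\[
\sup_{\G_q(c,M,\kappa)}\PP\big(\|\hat\Omega-\Omega\|_1\ge c_AM\phi\big)\ge1/8 .
\]
\end{theorem}

Condition \eqref{hyp} says that $\hat\Omega$ is rate optimal under exact sparsity. By Theorem \ref{adupper} with $q=0$, it holds for $\hat\Omega^{\rm ad}$. Hence $M\phi$ is the best error order available to such estimators.

\subsection{A General Technical Tool}

We attach to a small group of variables many weakly dependent variables of large variance, and hide their positions. Hidden common neighbors were used for a single entry by Ren et al.\ (2015); see also Cai and Guo (2017). Here they perturb a whole block of $\Omega$, and their large variance makes them cheap in the $\ell_q$ constraint.

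Let $\kappa\ge18$ and $V=\kappa/18$. Let $D\le p/2$, and let $\Omega_0$ be a $D\times D$ matrix with $I/2\preceq\Omega_0\preceq I$. For $B\in\R^{D\times(p-D)}$, put
\begin{equation}\label{OB}
\Omega(B)=\begin{pmatrix}\Omega_0+BB^T&-V^{-1/2}B\\-V^{-1/2}B^T&V^{-1}I\end{pmatrix}.
\end{equation}
This is the precision matrix of $(Y,\sqrt V(B^TY+\xi))$, where $Y\sim N(0,\Omega_0^{-1})$ and $\xi\sim N(0,I)$ are independent.

Given an integer $1\le N\le p/4$ and a distribution $\nu$ on $\{b\in\R^D:|b|_2\le1/4\}$, generate $B$ as follows. Fix $N$ disjoint groups of $\lfloor p/(2N)\rfloor$ columns. Independently in each group, select one column uniformly and fill it with a draw from $\nu$. All other columns are zero. Let $\bar\PP_\nu$ be the resulting mixture law of the sample, and let $\PP_0$ be its law under $\Omega(0)$.

\begin{lemma}\label{hide}
If $\|B\|_2\le1/2$, then $\Omega(B)$ has condition number at most $\kappa$. Moreover, with $b,b'$ drawn independently from $\nu$,
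\[
\KL(\bar\PP_\nu,\PP_0)\le\frac{4N^2}{p}\,\E\exp\big\{2n|b^T\Omega_0^{-1}b'|+4n|b|_2^2|b'|_2^2\big\}.
\]
In particular, if $\nu$ is a point mass at $b$ with $|b|_2^2\le2\upsilon^2\lambda^2$ and $\upsilon\le1/6$, then
\begin{equation}\label{point}
\KL(\bar\PP_\nu,\PP_0)\le4N^2p^{9\upsilon^2-1}.
\end{equation}
\end{lemma}

We also use the comparison of sampling with and without replacement (Hoeffding, 1963, Theorem 4). It implies that for a uniform $k$-subset $H$ of a finite set $J$ and numbers $u_l\ge0$,
\begin{equation}\label{hoef}
\E\exp\Big(\sum_{l\in H}u_l\Big)\le\exp\Big\{\frac{k}{|J|}\sum_{l\in J}(e^{u_l}-1)\Big\}.
\end{equation}

\subsection{Lower Bounds for Ill-Conditioned Precision Matrices}

\noindent\textbf{Proof of Theorem \ref{mmlower}.} Throughout, $\upsilon\le1/6$ is a sufficiently small positive constant depending on $q$ and $\beta$, with $40\upsilon^2<1-1/\beta$, and $n$ is sufficiently large.

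\medskip\noindent\textbf{Step 1: Normalization.} Call $\sum_i|x_i|$ the $1$-mass of a vector $x$, and $\sum_i|x_i|^q$ its $q$-mass. Call $\Omega\succ0$ \emph{admissible} if its condition number is at most $\kappa$, its diagonal entries are at most $2$, and the off-diagonal part of each column has $1$-mass at most $1$ and $q$-mass at most $s/2$. Since $1+s/2\le s$, we then have $(M/3)\Omega\in\G_q(c,M,\kappa)$. After rescaling the data, it suffices to prove a bound of order $\min\{1,\Psi\}$ over admissible matrices. We use twice that a random variable $f\in[0,1]$ with $\E f\ge1/4$ satisfies $\PP(f\ge1/8)\ge1/8$.

\medskip\noindent\textbf{Step 2: Proof of (a).} We use a signed version of the two-directional construction of Cai and Zhou (2012) and Cai, Liu and Zhou (2016). Put
\[
p_0=\lfloor p/3\rfloor,\qquad J=\{p_0+1,\dots,3p_0\},\qquad k=\lfloor\min\{s\lambda^{-q}/2,\,1/\lambda\}\rfloor\ge1 .
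\]
Draw $(H_1,\dots,H_{p_0})$ uniformly among the tuples of $k$-subsets of $J$ in which no element occurs more than $k$ times. Independently draw uniform signs $\gamma_1,\dots,\gamma_{p_0}$. Let $\Omega$ have unit diagonal, entries $\omega_{il}=\omega_{li}=\gamma_i\upsilon\lambda$ for $l\in H_i$, and zeros elsewhere. It is admissible because $k\upsilon\lambda\le\upsilon$ and $k\lambda^q\le s/2$.

\begin{lemma}\label{sign}
For each $i$, conditionally on $(\gamma_{i'},H_{i'})_{i'\ne i}$, the laws of the sample given $\gamma_i=1$ and given $\gamma_i=-1$ are within total variation distance $1/2$.
\end{lemma}

We have $(\Omega1_J)_i=\gamma_ik\upsilon\lambda$ for $i\le p_0$. Estimate $\gamma_i$ by the sign of $(\hat\Omega1_J)_i$, and let $f$ be the fraction of errors. Lemma \ref{sign} gives $\E f\ge1/4$. For $f>0$,
\[
\|\hat\Omega-\Omega\|_w\ge\frac{|(\hat\Omega-\Omega)1_J|_w}{|1_J|_w}\ge k\upsilon\lambda(f/2)^{1/w}\ge k\upsilon\lambda f/2 .
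\]
Since $k\lambda\ge\min\{1,r\}/4$, this proves (a).

\medskip\noindent\textbf{Step 3: Calibration for (b) and (c).} Let $\vartheta=\theta$ in case (b) and $\vartheta=\theta/L^{1-q}$ in case (c). If $r\ge1/64$ or $\vartheta\le20$, the claim follows from (a). Otherwise $20<\vartheta\le\kappa^qr\lambda$, which forces $q>0$ and $\kappa>20$.

The class shrinks when $\kappa$ is lowered. If $r\vartheta^{(1-q)/(2-q)}>1$, we lower $\kappa$ until equality holds. This preserves $\vartheta>20$ and the condition on $p$. Now put $t=\lambda\vartheta^{1/(2-q)}$ and $d=st^{-q}$. Then
\begin{equation}\label{calib}
dt=r\vartheta^{\frac{1-q}{2-q}}\le1,\qquad\lambda\le t\le1,\qquad2\le d\le\min\{m,1/\lambda\},\qquad dt^2=s\lambda^{2-q}\vartheta ,
\end{equation}
and $\lambda\le r<1/64$. It remains to prove a lower bound of order $dt$. We use \eqref{OB} with $\Omega_0=I$. In both cases $D,N\le n\le p/4$.

\medskip\noindent\textbf{Step 4: Proof of (b).} By transposition we may take $w=1$. Here $\rho=\sqrt d\,t$, by \eqref{rho} and \eqref{calib}. Let $d_0=\lfloor d\rfloor$, $D=d_0+1$ and $N=\lfloor m\rfloor$. Draw $\gamma$ uniformly from $\{-1,1\}^{d_0}$. Given $\gamma$, let $\nu$ be the point mass at
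\[
b_\gamma=\upsilon\lambda\,(1,\gamma/\sqrt{d_0}).
\]
Then $BB^T=Nb_\gamma b_\gamma^T$, so $\|BB^T\|_1\le\upsilon^2\rho(1+\sqrt{d_0})\le2\upsilon^2dt$. Hence $\|B\|_2\le1/2$. By H\"older's inequality, the off-diagonal part of a column of $BB^T$ has $q$-mass at most
\begin{equation}\label{holder}
d^{1-q}(2\upsilon^2dt)^q=(2\upsilon^2)^qs .
\end{equation}
Each row and column of $V^{-1/2}B$ has at most $2m$ nonzero entries, of magnitude at most $5\upsilon\lambda/\sqrt\kappa$. Its $q$-mass is at most $2(5\upsilon)^qs$ and its $1$-mass is at most $10\upsilon r$. Since $q>0$, the matrix $\Omega(B)$ is admissible for small $\upsilon$.

We have $m^2/d=t^2/\lambda^4\le n\min\{n,\theta^2\}\le p^{1/\beta}$. The signs are independent and $\PP_0$ does not depend on them. So by \eqref{point} the mutual informations satisfy
\[
\frac1{d_0}\sum_iI(\gamma_i;X)\le\frac{I(\gamma;X)}{d_0}\le\frac{4m^2p^{9\upsilon^2-1}}{d_0}\le8p^{1/\beta+9\upsilon^2-1}\le\frac18 .
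\]
By Pinsker's inequality, the total variation distance between the laws of $X$ given $\gamma_i=\pm1$ is at most $\sqrt{2I(\gamma_i;X)}$. Its average over $i$ is thus at most $1/2$.

Estimate $\gamma_i$ by the sign of $\hat\omega_{i+1,1}$. The fraction $f$ of errors has $\E f\ge1/4$, and the first column gives
\[
\|\hat\Omega-\Omega(B)\|_1\ge N\upsilon^2\lambda^2\sqrt{d_0}\,f\ge\upsilon^2dt\,f/4 .
\]
This proves (b).

\medskip\noindent\textbf{Step 5: Proof of (c).} We now perturb the whole block, using a sparse mixture of the kind familiar from signal detection (Baraud, 2002). Let
\[
D=\lfloor d\rfloor,\qquad h=\min\{D,\lfloor\sqrt{DL}\rfloor\},\qquad\epsilon=\lambda\sqrt D/h,\qquad N=\lfloor dt/\lambda^2\rfloor .
\]
Since $L\ge4$, we have $\sqrt D\le h\le\sqrt{DL}$, and so $n^{-1/2}\le\epsilon\le\lambda$. Let $\nu$ be the law of $\upsilon\epsilon1_H$, where $H$ is a uniform $h$-subset of $\{1,\dots,D\}$. For $x=1_{\{1,\dots,D\}}$ we have $x^T(\Omega(B)-\Omega(0))x=N\upsilon^2\lambda^2D$. H\"older's inequality gives, for every $w$,
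\begin{equation}\label{sep}
\|\Omega(B)-\Omega(0)\|_w\ge N\upsilon^2\lambda^2\ge\upsilon^2dt/2 .
\end{equation}

We first bound the divergence. We have $|b|_2^2\le\upsilon^2\lambda^2\sqrt D\le\upsilon^2\lambda$, so $4n|b|_2^2|b'|_2^2\le\upsilon^2L$. Also $2nb^Tb'=a|H\cap H'|$ with $a=2\upsilon^2LD/h^2$. If $h=D$, this equals $2\upsilon^2L$. Otherwise $a\le8\upsilon^2\le1$, and \eqref{hoef} gives $\E e^{a|H\cap H'|}\le e^{2ah^2/D}=p^{4\upsilon^2}$. By Lemma \ref{hide}, $\KL(\bar\PP_\nu,\PP_0)\le4n^2p^{5\upsilon^2-1}\to0$. Hence the total variation distance is at most $1/8$.

Next we check admissibility. The number of nonzero entries in a row of $B$ is binomial with mean $\bar N=Nh/D\ge\sqrt d/(2\lambda)$. By Chebyshev's inequality, all these numbers are at most $2\bar N$ except with probability $D/\bar N\le2\sqrt\lambda\le1/4$. On that event
\[
\|BB^T\|_1\le2\bar Nh\upsilon^2\epsilon^2=2N\upsilon^2\lambda^2\le2\upsilon^2dt ,
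\]
so $\|B\|_2\le1/2$ and \eqref{holder} applies. A column of $V^{-1/2}B$ has at most $d$ nonzero entries, each at most $\upsilon t$. Its $q$-mass is at most $\upsilon^qs$ and its $1$-mass at most $\upsilon$. For the rows, \eqref{calib} gives
\[
\bar N\epsilon=N\lambda/\sqrt D\le2\sqrt d\,t/\lambda=2s\kappa^{q/2}n^{-(1-q)/2}\le2s\kappa^{q/2}\epsilon^{1-q}.
\]
A row of $V^{-1/2}B$ has at most $2\bar N$ nonzero entries, each at most $5\upsilon\epsilon/\sqrt\kappa$. Its $q$-mass is therefore at most $4(5\upsilon)^qs$ and its $1$-mass at most $20\upsilon r$. Thus $\Omega(B)$ is admissible with probability at least $3/4$. The diagonal matrix $\Omega(0)$ is also admissible.

Let $F=\{\|\hat\Omega-\Omega(0)\|_w<\upsilon^2dt/4\}$. If $\PP_0(F)\le7/8$, we are done. Otherwise $\bar\PP_\nu(F)\ge3/4$. Then, with joint probability at least $1/2$, the event $F$ occurs and $\Omega(B)$ is admissible. By \eqref{sep} the error is in that case at least $\upsilon^2dt/4$. This proves (c). \qed

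\medskip
Combining the upper and lower bounds gives the main result.

\medskip\noindent\textbf{Proof of Theorem \ref{main}.} The zero estimator has risk at most $M^2$, and $\psi(\theta)\ge\lambda_0$ if $\lambda>\lambda_0$. With Theorem \ref{mmupper} this gives $\mathcal R_w\lesssim M^2\min\{1,\psi(\theta)^2\}$ in all cases. Part (i) follows from Theorem \ref{mmlower}(a). Part (iii) follows from (b) and (c), applied with exponent $\beta/2$.

For (ii), suppose that $\theta\to\infty$ along a subsequence. Then $q>0$. Lower $\kappa$ until $\theta$ equals $\theta'=\min\{\theta,\log n\}$. The new $\kappa$ still tends to infinity, since $\kappa^q=\theta'/(r\lambda)$. Theorem \ref{mmlower}(b) applies with exponent $(1+\beta)/2$, and $\min\{1,\psi(\theta')\}/r\to\infty$. \qed

\section{Discussions}\label{disc}

The first two conditions in \eqref{standing} are normalizations. The bound $\kappa\ge2$ can be replaced by $\kappa\ge\kappa_0$ for any fixed $\kappa_0>1$, by decreasing $\upsilon$ in Step 2 of the lower bound. If $q>0$ and $c<2M^q$, then $\|\Omega\|_1\le c^{1/q}$ gives
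\[
\G_q(c,(c/2)^{1/q},\kappa)\subset\G_q(c,M,\kappa)\subset\G_q(2c,c^{1/q},\kappa).
\]
Both outer classes have $s=2$, so Theorem \ref{main} holds with $M$ replaced by $(c/2)^{1/q}$.

Proposition \ref{key} also bounds the Frobenius loss. Let $\tilde\Omega$ have columns $\soft_{2C_1M\lambda}(z_j)$. Lemma \ref{thr} and \eqref{cap}--\eqref{rhoj} below show that $p^{-1}\|\tilde\Omega-\Omega\|_F^2\le CM^2s\lambda^{2-q}(1+\theta)$ with probability at least $1-Cp^{-3}$. So the Frobenius rate of Cai, Liu and Zhou (2016) is also attained whenever $\theta=O(1)$.

Three questions are not settled here. First, for $1<w<\infty$ and $\theta\to\infty$, our bounds on $\mathcal R_w$ differ by a factor of at most $(\log p)^{1-q}$, and we do not know the exact logarithmic factor. Second, for $1<\beta\le2$ we locate the threshold, but we prove \eqref{rate} only in the range allowed by Theorem \ref{mmlower}(b). Third, Steps 1 and 2 of our procedure range over all small supports. Unlike the estimator of Cai, Liu and Zhou (2016), ours are not known to be computable in polynomial time.

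\section{Proofs}\label{proofs}

\subsection{Technical Lemmas}

We use four standard facts.
\begin{enumerate}
\item[(F1)] $\PP(|\chi^2_d-d|>2\sqrt{dx}+2x)\le2e^{-x}$ for $x>0$ (Laurent and Massart, 2000).
\item[(F2)] For $k\le n$, the least singular value of an $n\times k$ standard Gaussian matrix is below $\sqrt n-\sqrt k-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001).
\item[(F3)] A $1$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $u$ with probability at most $e^{-u^2/2}$ (Ledoux, 2001).
\item[(F4)] The unit sphere of a $k$-dimensional Euclidean space has a $1/2$-net of size at most $5^k$. The supremum of a seminorm on the sphere is at most twice its maximum on the net.
\end{enumerate}

\begin{lemma}\label{thr}
If $z-x\in\tau\BB_\infty+\varrho\BB_2$, then $\soft_{2\tau}(z)=x'+f$, where
\[
|x_i'|\le|x_i|,\qquad|x_i'-x_i|\le\min\{|x_i|,4\tau\},\qquad|f|_2\le\varrho,\qquad|f|_1\le\varrho^2/(4\tau).
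\]
\end{lemma}

\begin{proof}
Clip the entries of $z-x$ to $[-2\tau,2\tau]$ and call the result $e$. Put $x'=\soft_{2\tau}(x+e)$. Then $x_i'$ lies between $0$ and $x_i$, and within $4\tau$ of $x_i$. Choose $u$ with $|u|_2\le\varrho$ and $|z-x-u|_\infty\le\tau$. Soft thresholding is $1$-Lipschitz, so $|f_i|\le(|u_i|-\tau)_+\le\min\{|u_i|,u_i^2/(4\tau)\}$.
\end{proof}

In the next lemma and in the proof of Proposition \ref{key}, all constants are absolute, $\lambda_0$ is sufficiently small, and $\Lambda=\lambda_{\max}(\Omega)$.

\begin{lemma}\label{design}
Let $\lambda\le\lambda_0$ and fix $j$. With probability at least $1-Cp^{-4}$, we have $\hat T\le C\sqrt\Lambda$ and
\begin{equation}\label{RE}
\|Xv\|_n\ge\tfrac12(v^T\Sigma v)^{1/2}\ge|v|_2/(2\sqrt\Lambda)\qquad\text{whenever }|v|_0\le2\bar k .
\end{equation}
\end{lemma}

\begin{proof}
Since $2\bar k\le n/(100L)$, there are at most $e^{n/100}$ supports of size $2\bar k$. Apply (F2) with $u=\sqrt n/4$ to the whitened columns of each. This gives \eqref{RE} except with probability $e^{-n/50}\le p^{-4}$.

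Let $g$ be a centered Gaussian vector in $\R^{p-1}$ with covariance at most $\Lambda I$. Then $\PP(|g|_\infty>2\sqrt{\Lambda L})\le2/p<1/2$. So the Euclidean distance from $g$ to $2\sqrt{\Lambda L}\,\BB_\infty$ has median zero, and (F3) gives
\begin{equation}\label{iso}
\PP\Big(g/\sqrt n\notin\sqrt\Lambda\big(2\lambda\BB_\infty+\sqrt{2x/n}\,\BB_2\big)\Big)\le e^{-x}.
\end{equation}

Let $\Gamma$ be the covariance matrix of a row of $Z$. It satisfies $\Gamma^{-1}\preceq\Lambda I$. It suffices to bound the three terms of $T(W_0)$ for $W_0=\Gamma^{-1}Z^T/n$.

For the first term, $n|(W_0)_{i\cdot}|_2^2$ is distributed as $(\Gamma^{-1})_{ii}\chi_n^2/n$. By (F1), it is at most $2\Lambda$ for all $i$, except with probability $2p^{-4}$.

For the third term, $W_0\xi\sim N(0,\Gamma^{-1}/n)$ when $\|\xi\|_n=1$. By \eqref{iso} with $x=3n$ and by (F4), this term is at most $6\sqrt\Lambda$, except with probability $5^ne^{-3n}\le p^{-4}$.

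For the second term, fix a support of size $k\le2\bar k$ and a vector $v$ on it with $v^T\Gamma v=1$. Then $|v|_2\le\sqrt\Lambda$ and $\xi=Zv\sim N(0,I_n)$. Regressing each row of $Z\Gamma^{-1}$ on the corresponding entry of $\xi$ gives
\[
W_0Zv-v=(\|\xi\|_n^2-1)v+\|\xi\|_n\,g/\sqrt n,\qquad g\sim N(0,\Gamma^{-1}-vv^T).
\]
Apply (F1) and \eqref{iso} with $x=7kL\le n$. They give $|W_0Zv-v|_{(\lambda\sqrt k)}\le C\sqrt\Lambda$, except with probability $3p^{-7k}$. A union bound over nets, supports and $k$ costs at most $\sum_{k\ge1}3(5p)^kp^{-7k}\le Cp^{-4}$. By (F4), outside this event,
\[
|W_0Zv-v|_{(\lambda\sqrt{|v|_0})}\le C\sqrt\Lambda\,(v^T\Gamma v)^{1/2}\qquad\text{for }1\le|v|_0\le2\bar k .
\]
Finally, $(v^T\Gamma v)^{1/2}\le2\|Zv\|_n$ by \eqref{RE}.
\end{proof}

\subsection{Proof of Proposition \ref{key}}

Fix $j$. Let $Z_i$ denote the columns of $Z$, and let $P_S$ be the orthogonal projection onto the span of $Zb^*$ and $\{Z_i:i\in S\}$. With probability at least $1-Cp^{-4}$, the conclusions of Lemma \ref{design} hold together with
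\begin{gather}
\big|\|\varepsilon\|_n^2/\sigma^2-1\big|\le9\lambda,\qquad\|Z_i\|_n^2\le2\sigma_{ii}\ \text{ for all }i,\label{E1}\\
\|P_S\varepsilon\|_n^2\le17\sigma^2\lambda^2(|S|+1)\ \text{ for all }S,\label{E2}\\
|\hat W\varepsilon|_\infty\le4\sigma\hat T\lambda .\label{E3}
\end{gather}
Indeed, \eqref{E1} follows from (F1) with $x=5L$. For \eqref{E2}, condition on $Z$, use (F1) with $x=5(|S|+1)L$, and sum over $S$. For \eqref{E3}, note that given $Z$ each entry of $\hat W\varepsilon$ is centered Gaussian with variance at most $\sigma^2\hat T^2/n$. We work on this event. A union bound over $j$ gives the stated probability.

Put $Q(b)=\|y-Zb\|_n^2$ and $e(b)=\|Z(b-b^*)\|_n$. Expanding the square and using \eqref{E2} on the cross term gives, for every $b$,
\begin{equation}\label{basic}
\big|Q(b)-\|\varepsilon\|_n^2-e(b)^2\big|\le\tfrac12e(b)^2+34\sigma^2\lambda^2(|b|_0+1).
\end{equation}
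Since $34\lambda^2\bar k\le0.17$, it follows that $\hat\sigma^2\ge\sigma^2/2$. By \eqref{RE}, $|(1,-\hat b)|_2\le2\sqrt\Lambda\,\hat\sigma$. Hence $\hat a_j\le C\sqrt\Lambda/\hat\sigma\le Ca_j$. To prove \eqref{key2}, let $k=\lceil m_j\rceil\le2m_j$.

\medskip\noindent\emph{Case 1: $2k>\bar k$.} Then $\rho_j\ge1/1600$, and we take $\zeta_j=0$. The third term of \eqref{T} gives $\hat W(y-Z\hat b)\in\hat T\hat\sigma\K(1)$. Therefore $z_j\in\hat a_j\K(1)\subset1600\,\hat a_j\K(\rho_j)$.

\medskip\noindent\emph{Case 2: $2k\le\bar k$.} Then $\rho_j\le k\lambda^2\le2\rho_j$ and $k\lambda^2\le1$. We write $b^*$ as an average of sparse vectors by Maurey's sampling argument (Pisier, 1981).

Let $\pi_i=|b_i^*|\sqrt{\sigma_{ii}}/(\sigma\lambda)$, so that $\sum_{i\ne j}\min\{1,\pi_i\}\le k$. Keep the coordinates of $b^*$ with $\pi_i\ge1$, and add $k$ independent random vectors. Each of them equals $b_i^*/\pi_i$ times the $i$th unit vector with probability $\pi_i/k$, for the indices with $0<\pi_i<1$, and is zero with the remaining probability. Call the sum $\tilde b$, and write $\tilde\E$ for expectation over this auxiliary randomness only. By \eqref{E1}, each added vector $v$ has $\|Zv\|_n^2\le2\sigma^2\lambda^2$. Thus
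\begin{equation}\label{maurey}
|\tilde b|_0\le2k,\qquad\tilde\E\tilde b=b^*,\qquad\tilde\E\,e(\tilde b)^2\le2k\sigma^2\lambda^2 .
\end{equation}

Some realization of $\tilde b$ has $e(\tilde b)^2\le2k\sigma^2\lambda^2$. By \eqref{basic}, the criterion \eqref{pilot} at that vector is at most $\|\varepsilon\|_n^2+Ck\sigma^2\lambda^2$. At $\hat b$ the criterion is at least
\[
Q(\hat b)+35\sigma^2\lambda^2|\hat b|_0\ge\|\varepsilon\|_n^2+\tfrac12e(\hat b)^2+\sigma^2\lambda^2(|\hat b|_0-34).
\]
Comparing the two, and then using \eqref{basic} and \eqref{E1} once more, we obtain
\begin{equation}\label{pilotbd}
|\hat b|_0\le Ck,\qquad e(\hat b)^2\le Ck\sigma^2\lambda^2,\qquad|\hat\sigma^2/\sigma^2-1|\le C(\lambda+\rho_j).
\end{equation}

Take $\zeta_j=\sigma^2/\hat\sigma^2\le2$. It satisfies the first part of \eqref{key2}. The $j$th entry of $z_j-\zeta_j\omega_j$ is zero, and the other entries form the vector
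\begin{equation}\label{decomp}
-\hat\sigma^{-2}\big\{(I-\hat WZ)(\hat b-b^*)+\hat W\varepsilon\big\}.
\end{equation}
For every realization, $|\hat b-\tilde b|_0\le\min\{2\bar k,Ck\}$. So the second term of \eqref{T} gives
\[
|(I-\hat WZ)(\hat b-\tilde b)|_{(\lambda\sqrt k)}\le C\hat T\{e(\hat b)+e(\tilde b)\}.
\]
Average over $\tilde b$. Jensen's inequality, \eqref{maurey} and \eqref{pilotbd} yield
\[
(I-\hat WZ)(\hat b-b^*)\in C\hat T\sigma\lambda\sqrt k\,\K(\lambda\sqrt k)\subset C'\hat T\sigma\K(\rho_j).
\]
By \eqref{E3} and $\sigma\le\sqrt2\hat\sigma$, the vector \eqref{decomp} lies in $C(\hat T/\hat\sigma)\K(\rho_j)$. This proves \eqref{key2}.

\medskip
Finally, $|\omega_j|_2^2=(\Omega^2)_{jj}\le a_j^2$ and $(\lambda+\rho_j)\BB_2\subset\K(\rho_j)$. Hence $(\zeta_j-1)\omega_j\in Ca_j\K(\rho_j)$, and \eqref{key1} follows from \eqref{key2}. \qed

\subsection{Proof of Theorems \ref{mmupper} and \ref{adupper}}

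Let $\Omega\in\G_q^*(c,M,\kappa)$. For symmetric matrices $\|\cdot\|_w\le\|\cdot\|_1$, by the Riesz--Thorin theorem. Symmetrization at most doubles the $\|\cdot\|_1$ error, because $\Omega$ is a competitor. So it suffices to bound the $\ell_1$ error of each column before symmetrization.

For $u>0$,
\begin{equation}\label{cap}
\sum_i\min\{|\omega_{ij}|,u\}=\int_0^u\#\{i:|\omega_{ij}|>v\}\,dv\le\frac{cu^{1-q}}{1-q}.
\end{equation}
We have $\sigma_{ii}/\omega_{jj}\le\kappa/a_j^2$ and $a_j\le M$. Taking $u=a_j\lambda/\sqrt\kappa$ in \eqref{cap} gives
\begin{equation}\label{rhoj}
\rho_j\le C\rho(M/a_j)^q,\qquad a_j\rho_j\le CM\rho .
\end{equation}

\medskip\noindent\emph{Theorem \ref{mmupper}.} Put $t=\lambda(1+\theta)^{1/(2-q)}$, so that $\tau=C_1Mt$ and $\rho^2\le st^{2-q}$. On the event of Proposition \ref{key}, $z_j-\omega_j\in\tau\BB_\infty+CM\rho\BB_2$. Lemma \ref{thr} and \eqref{cap} give
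\[
|\soft_{2\tau}(z_j)-\omega_j|_1\le CM(st^{1-q}+\rho^2/t)\le2CMst^{1-q}=2CM\psi(\theta).
\]
Off that event, $\|\hat\Omega^{\rm mm}-\Omega\|_1\le2\sqrt p\,M$. This contributes at most $CM^2p^{-2}\le CM^2r^2$ to the risk.

\medskip\noindent\emph{Theorem \ref{adupper}.} Work on the same event. Apply Lemma \ref{thr} with $x=\zeta_j\omega_j$, $\tau=\tau_j\le CM\lambda$ and $\varrho=C_0\hat a_j\rho_j$. This writes $\soft_{2\tau_j}(z_j)=x'+f$, and $|x'-x|_1\le CMr$ by \eqref{cap}.

Let $k_0=\lceil1/\lambda\rceil$. Let $\hat S$ and $S$ index the $k_0$ entries of largest magnitude of $x'+f$ and of $\omega_j$, respectively. At most $s\lambda^{-q}=r/\lambda\le k_0$ entries of $\omega_j$ exceed $M\lambda$ in magnitude. Hence $|x'_{S^c}|_1\le CMr$ by \eqref{cap}. From $|(x'+f)_S|_1\le|(x'+f)_{\hat S}|_1$ we get $|x'_S|_1-|x'_{\hat S}|_1\le|f_S|_1+|f_{\hat S}|_1$. Therefore
\[
|(x'+f)_{\hat S}-x'|_1=|f_{\hat S}|_1+|x'_{\hat S^c}|_1\le|x'_{S^c}|_1+3\min\{|f|_1,\sqrt{k_0}\,|f|_2\}.
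\]
Now $1/2\le\alpha\le1$, $2q\alpha\le1$ and $\rho^2/\lambda=r\theta$. By Lemma \ref{thr} and \eqref{rhoj}, the minimum is at most
\[
Ca_j\min\Big\{\frac{\rho_j^2}{\lambda},\frac{\rho_j}{\sqrt\lambda}\Big\}\le Ca_j\Big(\frac{\rho_j^2}{\lambda}\Big)^\alpha\le C'a_j\Big(\frac M{a_j}\Big)^{2q\alpha}(r\theta)^\alpha\le C'M(r\theta)^\alpha .
\]

It remains to bound $g=x-\omega_j=(\zeta_j-1)\omega_j$. We have $|g_i|\le|\omega_{ij}|$ and $|g|_2\le CM(\lambda+\rho)$. Hence
\[
|g|_1\le\sum_i\min\{|\omega_{ij}|,M\lambda\}+\frac{|g|_2^2}{4M\lambda}\le CM(r+\lambda+r\theta)\le C'M\phi .
\]
Adding these bounds completes the proof. \qed

\subsection{Proof of Lemma \ref{hide}}

The quadratic form of $\Omega(B)$ at $(y,\sqrt Vx)$ is $y^T\Omega_0y+|x-B^Ty|_2^2$. If $\|B\|_2\le1/2$, it lies between $1/8$ and $9/4$ times $|y|_2^2+|x|_2^2$. So the eigenvalues of $\Omega(B)$ lie in $[1/(8V),9/4]$, and their ratio is at most $18V=\kappa$.

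Let $\mathbf Y$ be the matrix of the first $D$ columns of the data. It has the same law under $\bar\PP_\nu$ and $\PP_0$. Given $\mathbf Y$, the $N$ groups are independent under both laws, and the remaining columns have the same distribution. Each group has size $g\ge p/(4N)$. Its conditional Kullback--Leibler divergence is at most its conditional chi-square divergence, which equals
\[
g^{-1}\big\{\E_{b,b'}\exp(b^T\mathbf Y^T\mathbf Yb')-1\big\}.
\]

Put $u=b^T\Omega_0^{-1}b$, $u'=b'^T\Omega_0^{-1}b'$ and $v=b^T\Omega_0^{-1}b'$. All three are at most $1/8$ in magnitude. The moment generating function of a product of two jointly Gaussian variables gives
\[
\E_{\mathbf Y}\exp(b^T\mathbf Y^T\mathbf Yb')=\{(1-v)^2-uu'\}^{-n/2}\le\exp\{n(2|v|+uu')\}.
\]
Use $uu'\le4|b|_2^2|b'|_2^2$ and sum over the groups. For the point mass, the exponent is at most $8\upsilon^2L+16\upsilon^4\lambda^2L\le9\upsilon^2L$. \qed

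\subsection{Proof of Lemma \ref{sign}}

Take $i=1$ and condition on the other signs and sets. Fewer than $p_0$ elements of $J$ occur $k$ times in the other sets. So $H=H_1$ is a uniform $k$-subset of a fixed set $J'$ with $|J'|\ge p_0$.

Let $\Sigma'=(\sigma'_{il})$ be the inverse of the matrix obtained by deleting the first row and column of $\Omega$. It is fixed by the conditioning, and $\|\Sigma'\|_1\le2$. Put $b=\upsilon\lambda1_H$ and $u=b^T\Sigma'b\in[0,2\upsilon^2\lambda]$. The first column $x$ of the data has law $N(0,(1-u)^{-1}I_n)$. Given $x$, the remaining parts of the $n$ observations are independent, the $t$th having law $N(-\gamma_1x_t\Sigma'b,\Sigma')$.

Modify the law of $x$ by rounding $u$ down to a multiple of $\upsilon/\sqrt n$, and leave the conditional law given $x$ unchanged. For each $H$, this costs at most $C\upsilon^2$ in Kullback--Leibler divergence, and hence at most $C\upsilon$ in total variation. The rounded value splits the possible sets $H$ into at most $2\sqrt L$ cells.

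Condition on a cell $\mathcal C$ of probability $\pi_{\mathcal C}$. Under the modified law, $x$ is now independent of $H$, and its distribution does not depend on $\gamma_1$. By Markov's inequality, $|x|_2^2\le20n$ with probability at least $9/10$. For such $x$ and either sign, the chi-square divergence of the conditional mixture from $N(0,\Sigma')^{\otimes n}$ is
\[
\E\big[\exp(|x|_2^2\,b^T\Sigma'b')-1\,\big|\,H,H'\in\mathcal C\big]\le\frac{\Delta}{\pi_{\mathcal C}^2},\qquad\Delta=\E\exp\Big(a\sum_{i\in H,\,l\in H'}|\sigma'_{il}|\Big)-1 .
\]
Here $a=20\upsilon^2L$, and $(H',b')$ is an independent copy of $(H,b)$.

Given $H$, the weights $u_l=\sum_{i\in H}|\sigma'_{il}|$ lie in $[0,2]$ and sum to at most $2k$. By convexity, $e^{au_l}-1\le u_le^{2a}/2$. So \eqref{hoef} and $k^2\le n\le p^{1/\beta}$ give
\[
\Delta\le\exp(k^2e^{2a}/p_0)-1\le Cp^{1/\beta+40\upsilon^2-1}.
\]
Total variation is at most half the square root of the chi-square divergence. Averaging over the cells, the distance between the two signs is at most
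\[
2C\upsilon+\frac1{10}+\sum_{\mathcal C}\pi_{\mathcal C}\frac{\sqrt\Delta}{\pi_{\mathcal C}}\le2C\upsilon+\frac1{10}+2\sqrt{L\Delta}.
\]
This is at most $1/2$ for small $\upsilon$ and large $n$. \qed

\subsection{Proof of Theorem \ref{adlower}}

The argument compares the risks over two classes, in the spirit of Brown and Low (1996). Theorem \ref{mmlower}(a) supplies the term $Mr$. We shall prove a lower bound of order $Mr\theta$ whenever $r\theta\le1$, without assuming $r\le1$. This settles the case $q\le1/2$.

For $q>1/2$, apply that bound with $M$ replaced by $\delta M$, where $\delta=(r\theta)^{1/(2q)}\le1$. The class becomes smaller, $s$ becomes $s\delta^{-q}$, and $r\theta$ becomes $1$. The resulting bound has order $\delta M$, as required.

Let $\upsilon$ be as in Section \ref{lower}, and put $\eta=\{\upsilon^2/(48A)\}^2$. If $\theta\le1/\eta$, then $r\theta\le\min\{1,r\}/\eta$, and Theorem \ref{mmlower}(a) suffices. Otherwise $r\le1$, $q>0$ and $\kappa>18$. Define
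\[
d=\lfloor\eta r\theta/\lambda\rfloor,\quad D=d+1,\quad N=\lfloor m\rfloor,\quad b=\upsilon\lambda\big(1,d^{-1/2},\dots,d^{-1/2}\big)^T\in\R^D .
\]
Since $r\ge2\lambda$, we have $d\ge2$. By \eqref{rho}, $\rho\le1$, $d\le\rho m\le m\le n$, and $D\le2\eta r\theta/\lambda\le1/\lambda$. Moreover,
\begin{equation}\label{adsep}
\upsilon^2\sqrt\eta\,r\theta/4\le\|Nbb^T\|_1=N\upsilon^2\lambda^2(1+\sqrt d)\le2\upsilon^2 .
\end{equation}

Use \eqref{OB} with $\Omega_0=I-Nbb^T$, and let $\nu$ be the point mass at $b$. The upper left block of $\Omega(B)$ is then the identity, and $\|B\|_2\le1/2$. The bounds on $V^{-1/2}B$ in Step 4 of the proof of Theorem \ref{mmlower} apply unchanged. Thus
\[
(M/3)\,\Omega(B)\in\G_q(c,M,\kappa),\qquad(M/3)\,\Omega(0)\in\G_0(D,M,\kappa).
\]

Let $F$ be the event that $\hat\Omega$ is within $2A\eta Mr\theta$ of $(M/3)\Omega(0)$ in $\|\cdot\|_1$. By \eqref{hyp} with $k=D$, it has probability at least $1/2$ under $(M/3)\Omega(0)$. By \eqref{point}, the divergence of the mixture from this law is at most $4n^2p^{9\upsilon^2-1}\to0$. So $F$ has probability at least $1/4$ under $(M/3)\Omega(B)$ for some $B$ in the support of the prior. On $F$, \eqref{adsep} and the choice of $\eta$ give
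\[
\|\hat\Omega-(M/3)\Omega(B)\|_1\ge\Big(\frac{\upsilon^2\sqrt\eta}{12}-2A\eta\Big)Mr\theta=\frac{\upsilon^2\sqrt\eta}{24}\,Mr\theta .
\]
This completes the proof. \qed

\end{document}
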